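# A Derivative-free Method for Noisy Monotone Equations, with Optimal Sample Complexity on Compact Planar Convex Sets and on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aji, Abubakar, Kiri and Ishaku proved that a projection method for a convex constrained equation $J(x)=0$ satisfies $\liminf_k\|J(x_k)\|=0$ when $J$ is monotone, Lipschitz continuous and evaluated exactly. We treat continuous monotone mappings with a known modulus of continuity and a zero in a compact convex set $\Lambda\subset\mathbb R^n$, $n\ge2$. Evaluations are noisy, unbiased and of bounded second moment. We bound the number of evaluations needed to find $x\in\Lambda$ with $\|J(x)\|\le\varepsilon$ in terms of the diameters of the caps of $\Lambda$. In fixed dimension and for small $\varepsilon$, the bound is optimal up to a constant factor for every compact convex set in the plane, every strongly convex body and every $\ell_p$ ball. For Lipschitz mappings and a fixed positive noise level, the complexity on a Euclidean ball has order $\varepsilon^{-(3-1/n)}$, and no convex body admits a smaller order.

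**Keywords:** Nonlinear monotone equations; noisy evaluations; uniformly convex sets; sample complexity

**MSC:** 65K05; 90C56; 47H05; 62L20

## 1. Introduction

This paper concerns the system
$$J(x)=0,\qquad x\in\Lambda\subseteq\mathbb R^n,\tag{1.1}$$
for a closed convex set $\Lambda$ and a continuous mapping $J:\mathbb R^n\to\mathbb R^n$ satisfying $\langle J(x)-J(y),x-y\rangle\ge0$ for all $x,y$. Such systems describe equilibria and occur in signal recovery. When $J$ is an expectation or comes from a simulation, its values are available only with noise.

Many derivative-free methods for (1.1) descend from the hyperplane projection scheme of Solodov and Svaiter [19]. Wang, Wang and Xu [21] adapted it to constraints, and Gonçalves and Menezes [10] analysed a general framework of this kind. Aji, Abubakar, Kiri and Ishaku [1] combined it with a spectral conjugate gradient direction. Their main result [1, Theorem 2.4] gives $\liminf_k\|J(x_k)\|=0$, without a rate, for solvable Lipschitz problems with exact evaluations. Yoon et al. [22] obtained rates for projection-type steps on unconstrained Hölder problems. For variational inequalities with exact evaluations, the ellipsoid method of Anagnostides et al. [4] has complexity polynomial in $n$ and $\log(1/\varepsilon)$.

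With noise and a Lipschitz mapping, the stochastic extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-4})$ evaluations [7], and the usual proof survives projection of the update onto $\Lambda$. We know of no better published bound for (1.1). Without constraints, Chen and Luo [6] reduced the order to $\varepsilon^{-2}$ times logarithms, which is nearly optimal [6, 9]. Alacaoglu [2] and Ji, Lan and Zhu [13] study the corresponding residuals of variational inequalities. Those residuals do not control $\|J(x)\|$. For example, if $J(u,t)=(-t,u)$ and $\Lambda=[0,1]^2$, then every point $(u,0)\in\Lambda$ solves the variational inequality, but only the origin solves (1.1).

We show that the cost of solving (1.1) under noise depends on the shape of $\Lambda$. Let $\Lambda$ be compact with diameter $D$, and let $\kappa(h)$ be the largest diameter of a cap of $\Lambda$ of height $h$. Put
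$$\Phi(\rho)=\min_{\rho\le h\le D}\left\{\Big(\frac{\kappa(h)}{h}\Big)^2+\Big(\frac h\rho\Big)^{n-1}\right\}.\tag{1.2}$$
Suppose that $n\ge2$, that (1.1) is solvable, that $J$ varies by at most $\varepsilon/4$ over distances $\rho$, and that evaluations are unbiased with second moment at most $V^2$. We prove the following.

* A feasible point with residual at most $\varepsilon$ can be found, with probability at least $2/3$, using $C(V/\varepsilon)^2\Phi(\rho)$ evaluations, where $C$ depends only on $n$ (Theorem 2.8). Repetition gives $J(x_k)\to0$ almost surely (Corollary 2.9).
* In the plane this bound is optimal for each individual set $\Lambda$, up to an absolute constant, once $D/\rho$ and $V/\varepsilon$ exceed absolute constants (Theorem 3.2).
* In every fixed dimension it has the optimal order for Hölder mappings on strongly convex bodies and on $\ell_p$ balls. For Lipschitz mappings on strongly convex bodies that order is $\varepsilon^{-(3-1/n)}$, and every convex body requires at least this order (Theorem 4.1).

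Compared with [1, Theorem 2.4], these results need neither Lipschitz continuity nor exact evaluations, and they give rates. They concern a different algorithm, which needs $\rho$, $V$ and a compact $\Lambda$. An unbounded set must first be intersected with a ball known to contain a solution. We count only evaluations of $J$, so geometric computations with $\Lambda$ are free. The optimality statements concern positive noise.

Section 2 presents the algorithm and its analysis. Section 3 constructs worst-case problems, Section 4 applies both bounds to norm constraints, and Section 5 concludes.

## 2. Algorithm and Convergence Analysis

Throughout, $n\ge2$ and $\Lambda$ is compact and convex, with diameter $D>0$ and dimension $m\le n$. We write $B$ for the closed Euclidean unit ball and $P_Z$ for the projection onto $Z$. The letter $C$ denotes constants that depend only on $n$.

**Definition 2.1.** The *cap* of height $h>0$ in the unit direction $e$ is the set
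$$\{x\in\Lambda:\ \langle e,x\rangle\ge\max_{y\in\Lambda}\langle e,y\rangle-h\}.$$
The largest diameter of such a cap, over all $e$, is denoted by $\kappa(h)$. For a compact set $Z$, put
$$\operatorname{gap}_Z(x)=\max_{z\in Z}\langle J(z),x-z\rangle.$$

The function $\operatorname{gap}_Z$ is convex, and it is nonpositive at every zero of a monotone $J$. We use four known facts.

**(F1)** (Minty [15]) If $F$ is continuous and monotone on $\mathbb R^n$ and $\mu>0$, then $F(y)+\mu(y-u)=0$ has a unique solution $y(u)$, which is continuous in $u$. If $F(y^*)=0$, then $\|y(u)-u\|\le\|y^*-u\|$.

**(F2)** (Kannan, Lovász and Simonovits [14]) For an $m$-dimensional compact convex set $\Omega$ with centroid $c$, there is an $m$-dimensional ellipsoid $E$ centred at $0$ with $c+E\subseteq\Omega\subseteq c+mE$.

**(F3)** (Grünbaum [11]) A closed half-space containing the centroid of such a set contains more than one third of its $m$-dimensional volume.

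**(F4)** (Median elimination [8]) Given $M$ distributions on $[0,1]$, a total of $O(M\log(2/\delta))$ samples suffices to select, with probability at least $1-\delta$, one whose mean is within $1/4$ of the largest mean.

Several ingredients of the algorithm are borrowed. Procedure A is averaged stochastic approximation [16]. Step 2 is recursive regularization [3, 6], started from an estimate of Brøndsted–Rockafellar type (see [5]). Step 3 uses the half-spaces of [19] in a centre-of-gravity method with the classical volume argument [17]; cuts made after a descent step also appear in [4]. The dependence on $\kappa$ comes from Step 1, and the power $n-1$ from Step 4.

**Procedure** $A(F,Z,w,\delta)$. Here $F$ is $J$ plus a known affine mapping and $Z$ is compact and convex. Let $\Delta=\operatorname{diam}Z$ and $T=\lceil(4V\Delta/(w\delta))^2\rceil$. Starting from any $x_1\in Z$, set
$$x_{k+1}=P_Z\Big(x_k-\frac{\Delta}{2V\sqrt T}\,g_k\Big),$$
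where $g_k$ is one noisy evaluation of $F(x_k)$. Return the mean of $x_1,\dots,x_T$.

---

**Algorithm 1**

**Input.** The set $\Lambda$ and numbers $0<\varepsilon\le V$, $0<\rho\le D$. Let $h$ attain the minimum in (1.2). Choose $y\in\Lambda$ and start a list $\mathcal L=\{y\}$.

**Step 1 (localization).** Put $h_i=2^ih$, $\kappa_i=\kappa(h_i)$ and $r_i=2\sqrt n\,\kappa_i$. Let $I\ge0$ be the least integer with $h_I\ge D$. For $i=I-1,\dots,0$, set
$$b=\frac{h_i}{32\sqrt n},\qquad\lambda=\frac{\varepsilon b}{576\sqrt n\,\kappa_i},\qquad Z=\Lambda\cap(y+r_{i+1}B).$$
For each of the $2n$ signed coordinate vectors $e$, compute
$$x_e=A\big(J+\lambda e,\ Z,\ \lambda\kappa_i,\ 2^{-i/4}/(280n)\big).$$
If two of these points are more than $\kappa_i$ apart, call their midpoint $y_0$ and go to Step 2. Otherwise replace $y$ by one of them and continue. When the loop is exhausted, go to Step 3.

**Step 2 (interior search).** Put $b_j=3^{-j}b$ and let $k\ge1$ be the least integer with $b_k\le\rho$. Put $\mu_0=\varepsilon/(8b)$ and $\mu_j=\varepsilon/(8kb_j)$ for $j\ge1$. Write $Z_j=y_j+b_jB$. For $j=0,\dots,k-1$, set
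$$F_j(x)=J(x)+\sum_{l=0}^j\mu_l(x-y_l),\qquad y_{j+1}=A\big(F_j,\ Z_j,\ \mu_jb_j^2/36,\ 1/(20k)\big),$$
and go to Step 5 at once if $Z_{j+1}\not\subseteq Z_j$. After the loop, add $y_k$ to $\mathcal L$ and go to Step 5.

**Step 3 (cutting).** Put $\Omega_0=\Lambda\cap(y+r_0B)$, $r=2r_0$, and
$$\theta=\frac1{4m},\qquad R=\lceil40m\ln(2m)\rceil,\qquad\Gamma=2^{14}m^6,\qquad\tau_j=2^{4-j}\frac{\varepsilon r^2}{\rho}.$$
Let $j_1$ and $j_2$ be the first indices with $\tau_j\le\varepsilon h$ and $\tau_j\le\varepsilon\rho/6$, respectively. Write $\Delta_j=\operatorname{diam}\Omega_j$.

Stage $j\ge1$ starts with $\Omega=\Omega_{j-1}$. In this stage an *estimate* is the mean of $\lceil V^2/(\eta_j^2\delta_j)\rceil$ evaluations, where
$$\eta_j=\frac{\tau_j}{6(\Delta_{j-1}+\rho)},\qquad\delta_j=\frac{2^{-|j-j_1|}+1/j_2}{320mR}.$$
The stage repeats the following round.

* (a) Take $c,E$ as in (F2). Let $a_1,\dots,a_m$ be the semi-axis vectors of $E$, with $a_1$ the longest. Add the $2m$ *test points* $c\pm\theta a_l$ to $\mathcal L$.
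* (b) For each test point $v$, compute an estimate $g$ of $J(v)$. Put $z=v-\rho g/\|g\|$, using any unit vector in place of $g/\|g\|$ if $g=0$. Compute an estimate $g'$ of $J(z)$. Form the cuts
$$\{x:\langle g,x-v\rangle\le\tau_j\},\qquad\{x:\langle g',x-z\rangle\le\tau_j\}.$$
* (c) If all $4m$ cuts contain $c+2\theta E$, end the stage with $\Omega_j=\Omega$. Otherwise intersect $\Omega$ with all of them.

If $\Omega$ ceases to be $m$-dimensional, or the stage has not ended after $R$ rounds, abort and go to Step 5. After stage $j$, go to Step 5 if $j=j_2$. Go to Step 4 if $j_1\le j<j_2$ and $\Delta_j\ge\Gamma\tau_j/\varepsilon$. In all other cases start stage $j+1$.

**Step 4 (scanning).** Keep $c,E,a_1$ from the last round and put $t=\varepsilon\rho/(\Gamma\tau_j)\in(0,1)$. Let
$$\Sigma=\begin{cases}\Omega_j,&m<n,\\ \partial\Omega_j\cup\{x\in\Omega_j:\langle a_1,x-c\rangle=0\},&m=n.\end{cases}$$
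Choose a smallest finite set $\mathcal N\subseteq\Sigma$ with $\Sigma\subseteq\mathcal N+(t\theta/\sqrt m)E$. Add the points $(1-t)p+tc$, $p\in\mathcal N$, to $\mathcal L$.

**Step 5 (selection).** A trial at $x\in\mathcal L$ averages $\lceil64V^2/\varepsilon^2\rceil$ evaluations. It scores $1$ if the average has norm at most $3\varepsilon/4$, and $0$ otherwise. Apply (F4) to these scores with $\delta=1/20$ and return the selected point.

---

The analysis uses the following assumptions.

$(Q_1)$ $J$ is continuous and monotone on $\mathbb R^n$.

$(Q_2)$ $\|J(x)-J(y)\|\le\varepsilon/4$ whenever $x,y\in\Lambda+\rho B$ and $\|x-y\|\le\rho$.

$(Q_3)$ $J(x^*)=0$ for some $x^*\in\Lambda$.

$(Q_4)$ An evaluation at $x\in\Lambda+\rho B$ returns $G(x,\xi)$, where $\xi$ is a fresh independent sample from a fixed distribution, $\mathbb E\,G(x,\xi)=J(x)$ and $\mathbb E\|G(x,\xi)\|^2\le V^2$.

Every continuous mapping satisfies $(Q_2)$ for some $\rho>0$. An $L$-Lipschitz mapping satisfies it for $\rho\le\varepsilon/(4L)$.

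We call $x$ *good* if $x\in\Lambda$ and $\|J(x)\|\le\varepsilon/2$, and we write $K=D/\rho$. Since samples are fresh, the probability bounds below hold conditionally on the past.

**Lemma 2.2.** *The function $\kappa$ has the following properties.*

1. *$\kappa(h)$ is nondecreasing, $\kappa(h)/h$ is nonincreasing, and $\kappa(h)=D$ for $h\ge D$. In particular, $\kappa$ is continuous and $\kappa(h)\ge h$ for $h\le D$.*
2. *If $x,y\in\Lambda$ and $\|x-y\|>\kappa(h)$, then $\frac12(x+y)+\frac h2B\subseteq\Lambda$.*
3. *If $0<h\le H\le D$, then $\sqrt{Dh}\le6\kappa(h)$ and $\kappa(H)\le12\sqrt{H/h}\,\kappa(h)$.*

*Proof.* (1) Shrink a cap of height $H$ by the factor $h/H\le 1$ about a maximizer of $\langle e,\cdot\rangle$ on $\Lambda$. The image lies in the cap of height $h$, so $\kappa(h)\ge(h/H)\kappa(H)$. The other claims follow directly.

(2) If the inclusion fails, separation gives a unit vector $e$ with
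$$\tfrac12\langle e,x+y\rangle+\tfrac h2>\max_{z\in\Lambda}\langle e,z\rangle.$$
Then $x$ and $y$ lie in one cap of height $h$, a contradiction.

(3) Let $x,y$ lie in the cap of height $H$ in direction $e$. Let $d$ be the component of $y-x$ orthogonal to $e$. We claim that
$$\|d\|\le6\sqrt{H/h}\,\kappa(h).\tag{2.1}$$
The function
$$f(s)=\max\{\beta:\ x+sd+\beta e\in\Lambda\},\qquad0\le s\le1,\tag{2.2}$$
is concave and has oscillation at most $H$. Its slopes on $[1/4,3/4]$ therefore lie in $[-4H,4H]$.

Divide that interval into $k=\lceil2\sqrt{H/h}\rceil\le3\sqrt{H/h}$ equal parts. On one part the right derivative drops by at most $8H/k$. Consider the two points $x+sd+f(s)e$ over the ends of this part. Their midpoint lies at most $H/k^2<h/2$ below the graph of $f$. By (2), their distance is at most $\kappa(h)$. It is also at least $\|d\|/(2k)$, which proves (2.1).

Take for $x,y$ the ends of a diameter, $e\perp y-x$ and $H=D$. Then (2.1) gives $\sqrt{Dh}\le6\kappa(h)$. For a general cap it follows that
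$$\|x-y\|\le\|d\|+H\le\|d\|+\sqrt{DH}\le12\sqrt{H/h}\,\kappa(h).\qquad∎$$

**Lemma 2.3.** *Let $F$ be monotone, and let its evaluations on $Z$ be unbiased with second moment at most $4V^2$. With probability at least $1-\delta$, the iterates of $A(F,Z,w,\delta)$ satisfy*
$$W:=\max_{z\in Z}\frac1T\sum_{k=1}^T\langle F(x_k),x_k-z\rangle\le w.\tag{2.3}$$

*Proof.* Let $s=\Delta/(2V\sqrt T)$ and $\zeta_k=F(x_k)-g_k$. Expanding $\|x_{k+1}-z\|^2\le\|x_k-sg_k-z\|^2$ and summing gives
$$TW\le\frac{\Delta^2}{2s}+\frac s2\sum_k\|g_k\|^2+\sum_k\langle\zeta_k,x_k-x_1\rangle+\Delta\Big\|\sum_k\zeta_k\Big\|.$$
The $\zeta_k$ are martingale differences, so $\mathbb EW\le4V\Delta/\sqrt T\le w\delta$. Taking $z$ to be the mean of the iterates and using monotonicity shows that $W\ge0$. Markov's inequality finishes the proof. ∎

**Lemma 2.4.** *Assume $(Q_1)$–$(Q_4)$. Step 1 uses at most $C(V/\varepsilon)^2(\kappa(h)/h)^2$ evaluations. With probability at least $19/20$, one of the following holds:*

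1. *it passes to Step 3 with $\|y-x^*\|\le r_0$;*
2. *it passes to Step 2 with $Z_0=y_0+bB\subseteq\Lambda$ and $\operatorname{gap}_{Z_0}(y_0)\le\varepsilon b/64$.*

*Proof.* Lemma 2.2 gives $r_{i+1}\le4\sqrt n\,\kappa_i$ and $\lambda\le\varepsilon\le V$. Level $i$ therefore costs at most
$$C(V/\varepsilon)^2(\kappa_i/h_i)^2\,2^{i/2}\le C(V/\varepsilon)^2(\kappa(h)/h)^2\,2^{-i/2},$$
by Lemma 2.2(3). Summation gives the cost bound.

Since $\sum_{i\ge0}2^{-i/4}<7$, all calls satisfy (2.3) with probability at least $19/20$. Assume that they do, and that $\|y-x^*\|\le r_{i+1}$ at the start of level $i$. This holds initially because $r_I\ge D$.

Put $z=x^*$ in (2.3) and use $\langle J(x_k),x_k-x^*\rangle\ge0$. This gives
$$\langle e,x_e-x^*\rangle\le\kappa_i.$$
If the points $x_e$ are pairwise within $\kappa_i$, the new $y$ satisfies $\langle e,y-x^*\rangle\le2\kappa_i$ for all $2n$ vectors $e$. Hence $\|y-x^*\|\le r_i$, and the induction continues.

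Suppose instead that two of the points are more than $\kappa_i$ apart. By Lemma 2.2(2), $y_0+bB\subseteq\Lambda$. The parallelogram law gives $\|y_0-y\|^2\le r_{i+1}^2-\kappa_i^2/4$, so
$$r_{i+1}-\|y_0-y\|\ge\frac{\kappa_i^2}{8r_{i+1}}\ge\frac{\kappa_i}{32\sqrt n}\ge b.$$
Thus $Z_0\subseteq Z$. By (2.3) and monotonicity, for every $e$,
$$\operatorname{gap}_Z(x_e)\le\lambda(\kappa_i+\operatorname{diam}Z)\le9\sqrt n\,\lambda\kappa_i=\varepsilon b/64.$$
Convexity gives the same bound at $y_0$. ∎

**Lemma 2.5.** *Assume $(Q_1)$–$(Q_4)$. Step 2 uses at most $C(V/\varepsilon)^2\log^5(2K)$ evaluations. In case (2) of Lemma 2.4 it adds a good point to $\mathcal L$ with probability at least $19/20$.*

*Proof.* There are at most $k\le C\log(2K)$ calls, each costing at most $Ck^4(V/\varepsilon)^2$. While the balls $Z_j$ are nested, we have on $Z_j$
$$\|F_j-J\|\le\sum_{l\le j}\mu_lb_l\le\varepsilon/4.\tag{2.4}$$
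So Lemma 2.3 applies, and all calls satisfy (2.3) with probability at least $19/20$. Assume that they do.

Let $y_j^*$ be the zero of $F_j$. We show by induction that $\|y_j^*-y_j\|\le b_j/2$. If this fails for $j=0$, take $z\in[y_0,y_0^*]$ with $\|z-y_0\|=b/2$. Monotonicity gives $\langle F_0(z),z-y_0\rangle\le0$. Therefore
$$\langle J(z),y_0-z\rangle\ge\mu_0b^2/4=\varepsilon b/32,$$
contrary to the gap bound.

Suppose that the claim holds for $j$. Since $F_j$ is $\mu_j$-strongly monotone, (2.3) with $z=y_j^*$ gives
$$\|y_{j+1}-y_j^*\|\le b_j/6=b_{j+1}/2.$$
Hence $\|y_{j+1}-y_j\|\le2b_j/3$ and $Z_{j+1}\subseteq Z_j$. Fact (F1), applied to $F_j$, gives the claim for $j+1$.

Finally, $\|J(y_{k-1}^*)\|\le\varepsilon/4$ by (2.4), and $\|y_k-y_{k-1}^*\|\le\rho$. By $(Q_2)$, $y_k$ is good. ∎

For Step 3, write $\operatorname{gap}_j=\operatorname{gap}_{\Omega_j+\rho B}$. Let $S_j$ be the convex hull of the test points in the last round of stage $j$. It contains $c+(\theta/\sqrt m)E$.

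Call Step 3 *accurate* if every estimate in each stage $j$ has error at most $\eta_j$. By Chebyshev's inequality, this fails with probability at most $4mR\sum_{j=1}^{j_2}\delta_j\le1/20$.

**Lemma 2.6.** *Assume $(Q_1)$–$(Q_4)$. Suppose that $x^*\in\Omega_0$, Step 3 is accurate, and no test point is good. Then Step 3 does not abort, and each stage $j$ that it performs satisfies*
$$x^*\in\Omega_j,\qquad\operatorname{gap}_j\le8m^2\tau_j\ \text{ on }S_j,\qquad j<j_2.\tag{2.5}$$
*In particular, Step 4 is reached.*

*Proof.* We use induction on $j$.

*A set that survives the stage.* For $j=1$, let $P=\Omega_0$. We have $\Delta_0\le r$ and $\rho\le r$. Subdividing the segment from $x^*$ to $z\in\Omega_0+\rho B$ and using $(Q_2)$ gives $\|J(z)\|\le\varepsilon r/\rho$. Hence $\operatorname{gap}_0\le2\varepsilon r^2/\rho$ on $P$.

For $j>1$, let $P=x^*+(S_{j-1}-x^*)/(32m^2)$, and use (2.5), convexity and (F2). In both cases,
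$$P\subseteq\Omega_{j-1},\qquad\operatorname{gap}_{j-1}\le\tau_j/2\ \text{ on }P\cup\{x^*\},\qquad\frac{\operatorname{vol}P}{\operatorname{vol}\Omega_{j-1}}\ge(128m^{9/2})^{-m}.$$
On $\Omega_{j-1}$, the estimation error changes the left side of a cut by at most $\eta_j(\Delta_{j-1}+\rho)=\tau_j/6$. Thus every cut of stage $j$ contains $P\cup\{x^*\}$.

*The number of rounds.* Suppose that a cut excludes $p=c+2\theta a$ with $a\in E$. The set $(1-2\theta)\Omega+2\theta(c+a)$ lies in $\Omega$, has centroid $p$, and has at least half the volume of $\Omega$. By (F3), the cut removes at least one sixth of that volume. So the stage ends within
$$1+\frac{m\ln(128m^{9/2})}{\ln(6/5)}\le R$$
rounds.

*The last round.* Let $v$ be a test point. Its first cut contains $v+\theta E$, so $\langle g,a\rangle\le\tau_j/\theta$ for $a\in E$. For $x\in\Omega_j$ we have $v-x\in(m+\theta)E$, and therefore
$$\langle J(v),v-x\rangle\le(4m^2+1)\tau_j+\eta_j\Delta_{j-1}.$$
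Its second cut contains $v$. Since $\|J(v)\|>\varepsilon/2$, we get
$$\tau_j\ge\langle g',v-z\rangle\ge\rho\big(\|J(v)\|-\varepsilon/4-3\eta_j\big)\ge\rho\big(\tfrac12\|J(v)\|-3\eta_j\big).$$
Thus $\rho\|J(v)\|\le2\tau_j+6\rho\eta_j\le3\tau_j$. This forces $\tau_j>\varepsilon\rho/6$, that is, $j<j_2$. By monotonicity, the two bounds also give
$$\operatorname{gap}_j(v)\le(4m^2+3)\tau_j+6\eta_j(\Delta_{j-1}+\rho)\le8m^2\tau_j.$$
Convexity extends this to $S_j$. ∎

**Lemma 2.7.** *Step 4 adds at most $C(h/\rho)^{n-1}$ points to $\mathcal L$. Under the hypotheses of Lemma 2.6, one of them is good.*

*Proof.* Write $\Omega,\Delta,\tau$ for $\Omega_j,\Delta_j,\tau_j$, and put $w=8m^2\tau$.

Choose affine coordinates in which $c=0$ and $E$ is the unit ball. Then $\Omega$ lies in the ball of radius $m$. If $m<n$, the set $\Sigma$ lies in a ball of dimension at most $n-1$. If $m=n$, it is the union of a subset of such a ball and of $\partial\Omega$. The latter is the image of the sphere of radius $m$ under the nonexpansive map $P_\Omega$. In either case
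$$|\mathcal N|\le Ct^{1-n}\le C(h/\rho)^{n-1},$$
because $\tau\le\varepsilon h$.

Return to the original coordinates. We claim that some $\hat x\in\Sigma$ satisfies
$$\|J(\hat x)\|\le128m^4w/\Delta.\tag{2.6}$$
If $m<n$, take $\hat x=x^*$. If $m=n$, choose the sign of $a_1$ so that $x^*$ lies in $\Omega^+=\{x\in\Omega:\langle a_1,x-c\rangle\ge0\}$. The test point $v=c-\theta a_1$ has distance at least $\theta\|a_1\|\ge\Delta/(8m^2)$ from $\Omega^+$.

Apply (F1) to $J$ with $\mu=128m^4w/\Delta^2$. The path $y(u)$, $u\in[x^*,v]$, starts at $x^*$ and satisfies $\|J(y(u))\|\le\mu\Delta$. If its end point $y(v)$ were in $\Omega^+$, we would have
$$2w\le\mu\|v-y(v)\|^2=\langle J(y(v)),v-y(v)\rangle\le\operatorname{gap}_j(v)\le w.$$
So the path meets $\partial\Omega^+\subseteq\Sigma$, which proves (2.6).

Choose $p\in\mathcal N$ with $p-\hat x\in(t\theta/\sqrt m)E$. The listed point $x=(1-t)p+tc\in\Omega$ can be written as
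$$x=(1-t)\hat x+tq,\qquad q=c+\frac{1-t}{t}(p-\hat x)\in S_j.$$
The rule for entering Step 4 gives $\rho/\Delta\le t$. For $\|z-x\|\le\rho$, monotonicity, (2.5) and (2.6) yield
$$\begin{aligned}\langle J(z),x-z\rangle&\le(1-t)\langle J(\hat x),\hat x-z\rangle+tw\\&\le\frac{128m^4w}{\Delta}(t\Delta+\rho)+tw\le257m^4wt\le\frac{\varepsilon\rho}4.\end{aligned}$$
If $J(x)\ne0$, take $z=x-\rho J(x)/\|J(x)\|$. By $(Q_2)$ the left side is at least $\rho(\|J(x)\|-\varepsilon/4)$. Hence $x$ is good. ∎

**Theorem 2.8.** *Let $n\ge2$, let $\Lambda\subset\mathbb R^n$ be compact and convex, and let $0<\varepsilon\le V$ and $0<\rho\le D$. Under $(Q_1)$–$(Q_4)$, Algorithm 1 makes at most*
$$C\,\frac{V^2}{\varepsilon^2}\,\Phi(\rho)$$
*evaluations, where $C$ depends only on $n$. With probability at least $2/3$, its output $x\in\Lambda$ satisfies $\|J(x)\|\le\varepsilon$.*

*Proof.* By Lemmas 2.4–2.7, the list contains a good point with probability at least $9/10$. By Chebyshev's inequality, a good point has mean score at least $3/4$, and a point with $\|J(x)\|>\varepsilon$ has mean score at most $1/4$. Fact (F4) gives success probability at least $17/20$.

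We next count the evaluations in Step 3. For $j\le j_1$,
$$\eta_j\ge\frac{\tau_j}{12r},\qquad\tau_j>2^{j_1-j-1}\varepsilon h,\qquad\delta_j^{-1}\le C2^{j_1-j}.$$
These stages cost at most $C(V/\varepsilon)^2(r/h)^2+Cj_1$ in total, and $r=4\sqrt n\,\kappa(h)$.

If a stage $j>j_1$ is performed, then $\Delta_{j-1}<2\Gamma\tau_j/\varepsilon$ and $\rho<12\tau_j/\varepsilon$. Hence $\eta_j^{-1}\le C/\varepsilon$. Since $\delta_j^{-1}\le Cj_2$, these stages cost at most $C(V/\varepsilon)^2j_2^2$, where $j_2\le C\log(2K)$.

The list has at most $C(j_2+(h/\rho)^{n-1})$ points. Adding Steps 1, 2 and 5, the total cost is at most
$$C(V/\varepsilon)^2\big(\Phi(\rho)+\log^5(2K)\big).$$
By Lemma 2.2(3), $\Phi(\rho)\ge D/(36h)+h/\rho\ge\sqrt K/3$. This absorbs the logarithm. ∎

**Corollary 2.9.** *Assume $(Q_1)$ and $(Q_3)$, and let $(Q_4)$ hold on $\Lambda+DB$. Suppose that a modulus of continuity of $J$ on this set is known. Then one can generate $x_k\in\Lambda$ such that, almost surely, $J(x_k)\to0$ and every cluster point of $\{x_k\}$ solves (1.1).*

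*Proof.* For $\varepsilon_k=2^{-k}V$, pool the lists from $k$ independent runs of Steps 1–4 and apply Step 5 with $\delta=2^{-k}$. The output satisfies $\|J(x_k)\|\le\varepsilon_k$ except with probability at most $10^{-k}+2^{-k}$. The Borel–Cantelli lemma and continuity give the claims. ∎

## 3. Worst-Case Test Problems

We now hide a zero at one of many boundary points whose supporting hyperplanes are nearly parallel. Lower bounds apply to all randomized algorithms, including those that evaluate $J$ outside $\Lambda$. The final step of the proof is the standard relative entropy argument (see [20]).

**Theorem 3.1.** *Let $\varepsilon,\rho,\sigma>0$, $0<\alpha\le1/44$ and $M\ge2$. Use orthonormal coordinates $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Suppose that points $(u_i,t_i)\in\Lambda$ and vectors $p_i$, $1\le i\le M$, satisfy*
$$\|p_i\|\le\alpha,\qquad\Lambda\subseteq\{t\ge t_i+\langle p_i,u-u_i\rangle\},\qquad\|u_i-u_j\|\ge40\rho/\alpha\quad(i\ne j).\tag{3.1}$$
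*Then there are gradients $J_1,\dots,J_M$ of convex functions on $\mathbb R^n$ with the following properties.*

1. *Each $J_i$ has a zero in $\Lambda$, is bounded in norm by $3\varepsilon$, and is $\varepsilon/(4\rho)$-Lipschitz.*
2. *Let evaluations carry independent additive Gaussian noise with mean zero and covariance $\sigma^2I/n$. Suppose that an algorithm makes at most $N$ evaluations and, for every $i$, returns $x\in\Lambda$ with $\|J_i(x)\|\le\varepsilon$ with probability at least $2/3$. Then*
$$N\ge\frac{\sigma^2}{18000\,n\,\varepsilon^2}\min\{\alpha^{-2},M\}.$$

*Proof.* *Construction.* Put $b=20\rho$ and $r=b/\alpha$. The function
$$\varphi_0(u)=\max_i\{t_i+\langle p_i,u-u_i\rangle\}$$
is convex and $\alpha$-Lipschitz. It satisfies $\varphi_0(u_i)=t_i$, and $t\ge\varphi_0(u)$ on $\Lambda$. Its Moreau envelope [18],
$$\varphi(u)=\min_v\Big\{\varphi_0(v)+\frac{\|u-v\|^2}{2b}\Big\},$$
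is convex and satisfies $\varphi_0-b\alpha^2/2\le\varphi\le\varphi_0$. The gradient $\nabla\varphi$ is bounded by $\alpha$ and is $1/b$-Lipschitz.

Define
$$\Psi(s)=\max_{0\le\beta\le2\varepsilon}\Big\{\beta s-\frac{b\beta^2}{4\varepsilon}\Big\},\qquad\chi(\xi)=(1-\|\xi\|^2)_+^2.$$
Then $\Psi'(s)=2\varepsilon\min\{1,s_+/b\}$. Also $\|\nabla\chi\|\le2$, and $\nabla\chi$ is $8$-Lipschitz. Let $H(\xi)$ equal $\|\xi\|^2/2$ for $\|\xi\|\le1$ and $\|\xi\|-1/2$ otherwise. With $\xi=(u-u_i)/r$, set
$$s_i=t-\varphi(u)+b-2b\chi(\xi),$$
$$f_i(u,t)=2\varepsilon\varphi(u)+\Psi(s_i)+32\varepsilon bH(\xi)-2\varepsilon\langle\nabla\varphi(u_i),u\rangle,\qquad J_i=\nabla f_i.$$

*Convexity.* The function $f_i$ is a maximum, over $\beta\in[0,2\varepsilon]$, of functions of the form
$$(2\varepsilon-\beta)\varphi(u)+\big[32\varepsilon bH(\xi)-2\beta b\chi(\xi)\big]+\text{an affine function}.$$
The bracket is radial. Its derivative with respect to $z=\|\xi\|$ is
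$$32\varepsilon b\min\{z,1\}+8\beta b\,z(1-z^2)_+.$$
This expression is continuous, vanishes at $0$, and is constant for $z\ge1$. On $(0,1)$ its derivative is at least $32\varepsilon b-16\beta b\ge0$. So the bracket is convex, and hence so is $f_i$.

*Size and regularity.* We have $J_i=(U_i,\psi_i)$, where $\psi_i=\Psi'(s_i)\in[0,2\varepsilon]$ and
$$U_i=(2\varepsilon-\psi_i)\nabla\varphi(u)-2\alpha\psi_i\nabla\chi(\xi)+32\varepsilon\alpha\nabla H(\xi)-2\varepsilon\nabla\varphi(u_i).$$
Hence $\|U_i\|\le44\varepsilon\alpha\le\varepsilon$ and $\|J_i\|\le3\varepsilon$.

The function $s_i$ is $(1+5\alpha)$-Lipschitz, so $\psi_i$ is $2.3\varepsilon/b$-Lipschitz. The Lipschitz constant of $U_i$ is at most
$$(11.5\alpha+2+64\alpha^2)\varepsilon/b\le2.3\varepsilon/b.$$
That of $J_i$ is therefore at most $5\varepsilon/b=\varepsilon/(4\rho)$. At $(u_i,t_i)$ we have $s_i\le b\alpha^2/2-b<0$, so $J_i$ vanishes there. This proves (1).

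*Information.* The cylinders $T_i=\{(u,t):\|u-u_i\|<r\}$ are disjoint. Outside $T_i$, the component $\psi_i$ equals $\psi_0:=\Psi'(t-\varphi(u)+b)$, and $\psi_0=2\varepsilon$ on $\Lambda$. A successful output for $J_i$ must therefore lie in $T_i$.

Put $J_0=(0,\psi_0)$; this mapping serves only as a reference. Then
$$\|J_i-J_0\|^2\le1936\varepsilon^2\alpha^2+4\varepsilon^2\mathbf 1_{T_i}.$$
Let $\mathbb P_i$ be the law of the whole run on $J_i$, for $0\le i\le M$. The chain rule for relative entropy and the disjointness of the $T_i$ give
$$\mathcal E:=\frac1M\sum_{i=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{Nn\varepsilon^2}{2\sigma^2}\Big(1936\alpha^2+\frac4M\Big).$$
By Pinsker's and Jensen's inequalities,
$$\frac23\le\frac1M\sum_{i=1}^M\mathbb P_i(\text{output}\in T_i)\le\frac1M+\sqrt{\mathcal E/2}.$$
Thus $\mathcal E\ge1/18$, and (2) follows. ∎

In the plane, the two bounds agree for every constraint set.

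**Theorem 3.2.** *Let $\Lambda\subset\mathbb R^2$ be compact and convex, and let $D/\rho\ge10^{12}$ and $V\ge5\varepsilon$. Consider the least number of evaluations that suffices, for all problems satisfying $(Q_1)$–$(Q_4)$, to find $x\in\Lambda$ with $\|J(x)\|\le\varepsilon$ with probability at least $2/3$. This number lies between two positive absolute constants times $(V/\varepsilon)^2\Phi(\rho)$.*

*Proof.* Theorem 2.8 gives the upper bound. By Lemma 2.2(1), some $h\in[\rho,D]$ satisfies
$$(\kappa(h)/h)^2=h/\rho=:Y.$$
Then $\Phi(\rho)\le2Y$. Also $Y^2=\kappa(h)^2/(h\rho)\ge D/(36\rho)$, so $\alpha:=8/\sqrt Y\le1/44$.

Take two points at distance $\kappa(h)=h\sqrt Y$ in a cap of height $h$, and form the function (2.2). Here $\|d\|\ge\kappa(h)-h\ge\kappa(h)/2$. The graph over $[1/4,3/4]$ is a boundary arc of horizontal length at least $\kappa(h)/4$. Since $n=2$, its tangent lines support $\Lambda$. Their slopes have absolute value at most $4h/\|d\|\le\alpha$.

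Thus (3.1) holds, with $t=-\langle e,x\rangle$, for some
$$M\ge\frac{\kappa(h)/4}{40\rho/\alpha}=\frac Y{20}.$$
Apply Theorem 3.1 with $\sigma=4V/5$. Its problems satisfy $(Q_1)$–$(Q_4)$, because $\sigma^2+9\varepsilon^2\le V^2$. Finally, $\min\{\alpha^{-2},M\}\ge Y/64\ge\Phi(\rho)/128$. ∎

## 4. Application to Norm Constraints

In signal recovery, prior information is often a bound on a norm of the unknown. We now compute the effect of the choice of norm.

Fix a convex body $\Lambda\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. Fix also $L,\sigma>0$ and $0<\nu\le1$. Consider monotone mappings that have a zero in $\Lambda$ and satisfy
$$\|J(x)-J(y)\|\le L\|x-y\|^\nu\qquad(x,y\in\mathbb R^n),$$
observed with unbiased noise whose mean squared norm is at most $\sigma^2$. The mappings considered in [1] correspond to $\nu=1$.

Let $N_\Lambda(\varepsilon)$ be the least number of evaluations that guarantees a feasible point of residual at most $\varepsilon$ with probability at least $2/3$. Put
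$$\gamma(q)=\frac{2(n-1)}{q(n-1)+2},\qquad1\le q\le2.$$
We call $\Lambda$ *strongly convex* if there is $a>0$ such that $\frac12(x+y)+a\|x-y\|^2B\subseteq\Lambda$ for all $x,y\in\Lambda$.

**Theorem 4.1.** *Let $n\ge2$. The following hold as $\varepsilon\to0$, with constants depending on $n,\Lambda,L,\nu,\sigma$.*

1. *For every convex body,*
$$\varepsilon^{-2-\gamma(2)/\nu}\lesssim N_\Lambda(\varepsilon)\lesssim\varepsilon^{-2-\gamma(1)/\nu}.$$
2. *We have $N_\Lambda(\varepsilon)\asymp\varepsilon^{-2-\gamma(q)/\nu}$ in the following cases.*

| Convex body $\Lambda$ | $q$ | Exponent of $1/\varepsilon$ for $\nu=1$ |
|---|---|---|
| Strongly convex, including $\ell_p$ balls with $1<p\le2$ | $2$ | $3-\dfrac1n$ |
| $\ell_p$ ball with $2<p<\infty$ | $\dfrac p{p-1}$ | $2+\dfrac{2(n-1)(p-1)}{p(n+1)-2}$ |
| Polytope, including the $\ell_1$ and $\ell_\infty$ balls | $1$ | $4-\dfrac4{n+1}$ |

*Proof.* *Upper bounds.* For small $\varepsilon$, apply Theorem 2.8 with
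$$\rho=(\varepsilon/(4L))^{1/\nu},\qquad V^2=\sigma^2+L^2(2D)^{2\nu}.$$
If $\kappa(h)\lesssim h^{1-1/q}$, the choice $h=\rho^{q\gamma(q)/2}$ in (1.2) gives $\Phi(\rho)\lesssim\rho^{-\gamma(q)}$. This hypothesis always holds with $q=1$.

Suppose that the midpoint of every chord $[x,y]$ has distance at least $a\|x-y\|^s$ from $\partial\Lambda$. Points of a cap of height $h$ are within $h$ of $\partial\Lambda$, so $\kappa(h)\le(h/a)^{1/s}$. This covers strongly convex bodies with $s=2$. By the inequalities of Clarkson and Hanner [12], it covers $\ell_p$ balls, $1<p<\infty$, with $s=\max\{p,2\}$.

*Lower bounds.* Choose $\rho$ so that $L(24\rho)^\nu=6\varepsilon$. The mappings of Theorem 3.1 then satisfy
$$\|J_i(x)-J_i(y)\|\le6\varepsilon\min\{1,\|x-y\|/(24\rho)\}\le L\|x-y\|^\nu.$$
Put $\alpha=\rho^{\gamma(q)/2}$ and $\delta=40\rho/\alpha$; both tend to zero. It suffices to satisfy (3.1) with
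$$M\gtrsim(\alpha^{q-1}/\delta)^{n-1},\tag{4.1}$$
because both the right side and $\alpha^{-2}$ have order $\rho^{-\gamma(q)}$.

For a polytope, a grid of spacing $\delta$ in a facet gives (4.1) with $q=1$.

For the unit $\ell_p$ ball with $p>2$, the lower boundary is $t=-(1-\|u\|_p^p)^{1/p}$. Near $u=0$ its gradient has norm $O(\|u\|^{p-1})$. This norm is at most $\alpha$ on a ball of radius comparable to $\alpha^{1/(p-1)}=\alpha^{q-1}$. A grid in that ball gives (4.1).

Finally, let $\Lambda$ be any convex body. The projection onto a ball contained in $\Lambda$ is nonexpansive and maps $\partial\Lambda$ onto the boundary sphere of that ball. So $\partial\Lambda$ contains $\gtrsim\delta^{1-n}$ points at mutual distances at least $2\delta$. Choose an outer unit normal at each point.

The unit sphere is covered by $O(\alpha^{1-n})$ sets of angular radius $\alpha/2$. One of these, with centre $e$, contains the normals of $\gtrsim(\alpha/\delta)^{n-1}$ of the points. In coordinates with $t=-\langle e,x\rangle$, their supporting hyperplanes have slope at most $\tan(\alpha/2)\le\alpha$. Consequently $|t_i-t_j|\le\alpha\|u_i-u_j\|$, and hence $\|u_i-u_j\|\ge\delta$. This is (4.1) with $q=2$. ∎

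## 5. Conclusion

For continuous monotone equations on compact convex sets, we have replaced the qualitative conclusion of [1, Theorem 2.4] by an evaluation bound that holds under noise and depends on the caps of the constraint set. In the regimes of Theorems 3.2 and 4.1, this bound is optimal, with no logarithmic loss, for every planar set and for strongly convex bodies, $\ell_p$ balls and full-dimensional polytopes in every fixed dimension. For Lipschitz mappings, no convex body has an exponent below $3-1/n$, and $\ell_p$ balls realize every exponent from this value to $4-4/(n+1)$.

For $n\ge3$, the bounds need not agree on sets that are flat in some directions and curved in others, such as cylinders. We have not determined the complexity for those sets. We also do not know whether the same rates can be reached with the low storage of the method in [1].
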